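\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\operatorname{\mathbf{E}}}
\renewcommand{\Pr}{\operatorname{\mathbf{Pr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ar}{\mathsf{AR}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\arm}{\textsf{Anonymous Reserve}}
\newcommand{\why}[1]{\text{\tt (#1)}}

\title{Learning Reserve Prices from Correlated Bidders:\\ The Tight Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
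\maketitle

\begin{abstract}
We determine, up to constant factors, how many samples are needed to learn a $(1-\eps)$-optimal anonymous reserve in a second-price auction with confidence $1-\delta$. Suppose that each of $n\ge2$ bidders is correlated with at most $d-1$ others. For regular marginals, the answer is $\ln(1/\delta)$ times
\[
\Theta(\eps^{-3})\ \text{ if } d=1,\qquad
\Theta(\eps^{-3}\ln\eps^{-1})\ \text{ if } d=2,\qquad
\Theta(d^{-1}\eps^{-(d+1)})\ \text{ if } d\ge3 .
\]
For monotone hazard rate (MHR) marginals, it is $\Theta(\ln(2d)\cdot\eps^{-2}\ln(1/\delta))$. The constants in these bounds are absolute. The bounded and $\lambda$-regular families are settled as well, and one algorithm attains every bound without knowing the family or $d$.

Jin, Lu and Xiao (ITCS 2023) obtained bounds with an extra logarithmic factor, and required mutual independence for all unbounded families. Our results remove both restrictions. They also close the gap between $\eps^{-3/2}$ and $\eps^{-2}$ that was left open for independent continuous MHR and $\lambda$-regular bidders.
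\end{abstract}

\section{Introduction}

A seller who runs a second-price auction with an {\arm} has a single number to choose, and usually chooses it from past bids. In the model of Cole and Roughgarden \cite{CR14}, the seller sees $m$ independent value profiles and must, with probability $1-\delta$, come within a factor $1-\eps$ of the best revenue. When the benchmark is Myerson's auction \cite{M81}, the required $m$ grows almost linearly with the number $n$ of bidders \cite{GHZ19}. Jin, Lu and Xiao \cite{JLX23} showed that $n$ drops out when the benchmark is the best anonymous reserve. Their bounds are listed in Table~\ref{tbl}.

Their theorem leaves three questions. First, it allows correlated values only when the support is bounded. What happens to regular or MHR bidders whose values are correlated? Second, for continuous MHR and $\lambda$-regular bidders, the upper bound $\widetilde O(\eps^{-2})$ is polynomially larger than the lower bound $\Omega(\eps^{-3/2})$ of \cite{HMR18}. This gap is posed as a problem in \cite[Section~4.5]{JLX23}, and the MHR case is still recorded as unresolved in \cite[Remark~B.2]{MXZ26}. Third, are the extra logarithmic factors necessary? For a single buyer, Jin, Tang, Wang and Zhang \cite{JTWZ26} have recently removed them in the regular and MHR settings.

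We answer all three questions with matching upper and lower bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
 & upper bound of \cite{JLX23} & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\hline\hline
$[0,1]$-additive, any $d$ & $O(\eps^{-2}\ln\frac1{\eps\delta})$ & $\Theta(\eps^{-2}\ln\frac1\delta)$\\ \hline
$[1,H]$, any $d$ & $O(H\eps^{-2}\ln\frac H{\eps\delta})$ & $\Theta(H\eps^{-2}\ln\frac1\delta)$\\ \hline
regular, $d=1$ & $O(\eps^{-3}\ln\frac1{\eps\delta})^{\dagger}$ & $\Theta(\eps^{-3}\ln\frac1\delta)$\\ \hline
regular, $d=2$ & none & $\Theta(\eps^{-3}\ln\frac1\eps\ln\frac1\delta)$\\ \hline
regular, $d\ge3$ & none & $\Theta(d^{-1}\eps^{-(d+1)}\ln\frac1\delta)$\\ \hline
MHR, any $d$ & $O(\eps^{-2}\ln\frac1{\eps\delta})^{\dagger}$ & $\Theta(\ln(2d)\,\eps^{-2}\ln\frac1\delta)$\\ \hline
$\lambda$-regular, any $d$ & $O_\lambda(\eps^{-2}\ln\frac1{\eps\delta})^{\dagger}$ & $\Theta_\lambda(d^{\lambda/(1-\lambda)}\eps^{-2}\ln\frac1\delta)$\\ \hline
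\end{tabular}
\caption{Sample complexity of {\arm} for $d$-dependent instances with $n\ge\max\{d,2\}$ bidders. A dagger marks a bound for mutually independent bidders only. In the last row $0<\lambda<1$. The first row also follows directly from the DKW inequality, and is listed for completeness.}
\label{tbl}
\end{table}

\paragraph{Correlation.}
We call an instance \emph{$d$-dependent} if every bidder is pairwise independent of all but at most $d-1$ others. Thus $d=1$ is pairwise independence, and $d=n$ places no restriction on the joint distribution. A market made of independent groups of at most $d$ bidders is $d$-dependent, whatever happens inside the groups.

The sample complexity turns out to be governed by $d$ and not by $n$. The cost of correlation depends sharply on the tails: it is logarithmic in $d$ for MHR marginals, polynomial for $\lambda$-regular marginals, and exponential for regular marginals. In the last case, passing from $d=1$ to $d=2$ costs a factor of order $\ln\eps^{-1}$. Three correlated regular bidders already need order $\eps^{-4}$ samples, and each further one adds one to the exponent.

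\paragraph{Independent Bidders.}
At $d=1$, our upper bounds remove the extra logarithm from every part of \cite[Theorem~1]{JLX23}, and need only pairwise independence. Our lower bound for MHR values uses two independent atomless bidders. So the rate $\eps^{-3/2}$ of a single continuous MHR buyer \cite{HMR18,JTWZ26} is lost as soon as a second bidder arrives.

\subsection{Comparison with Previous Approaches}

Following \cite{GHZ19}, the algorithm of \cite{JLX23} shades the empirical distributions of the two highest bids and then optimizes the reserve. The analysis shows that the shaded instance retains nearly all the revenue. For unbounded values it rests on the inequality $q_2\le q_1^2$ between the tails of the second-highest and highest bids. Correlation destroys this inequality. It can even make the revenue impossible to estimate: if two bidders share one regular value, the optimal revenue is the mean of that value, which may come from arbitrarily rare events.

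We keep the idea of using only the two highest bids, but estimate the \emph{gain} of a reserve $r$ over the reserve zero. The gain does not depend on how far the bids exceed $r$. We maximize a lower confidence bound on it, so the highest bid is shaded downward and the second-highest \emph{upward}. What remains is to show that some moderately small reserve is nearly optimal.

This last step is the core of the regular case. We turn regularity and $d$-dependence into a differential inequality for the revenue loss. Its integrating factor, read as a distribution function, defines a random reserve that has small expected loss and is usually far below its largest value. The second property is what keeps the constants independent of $d$. For the lower bound, we start from a joint distribution under which all reserves earn the same revenue, and perturb a remote part of its tail.

\subsection{Other Related Work}

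Single-buyer pricing from samples was studied in \cite{DRY15,HMR18}, and our lower bounds use the two-point method that \cite{HMR18} applied there. Feng and Jin \cite{FJ25} extended the bounds of \cite{JLX23} to independent quasi-regular and quasi-MHR bidders, with the same logarithmic factors. Our upper bounds cover those larger families too. An $\Omega(\eps^{-2})$ lower bound for one quasi-MHR buyer appears in \cite{JTWZ26}; it does not apply to continuous MHR bidders. For pricing \emph{queries}, Chen, Jin, Lu and Zhang \cite{CJLZ26} showed that several independent MHR buyers are harder than one.

Our concentration lemma is a variant of known localized DKW inequalities \cite{BM23,BV23}, proved by the standard martingale and peeling arguments. A martingale DKW inequality is also the tool by which \cite{JTWZ26} remove the logarithm for a single regular buyer.

Random reserves, and worst-case correlations that leave the seller indifferent, are ideas from correlation-robust auction design \cite{C19,Z21,HL22}. Those papers study revenue guarantees when the correlation is chosen adversarially; we use the same ideas to study learning. Revenue guarantees for {\arm} under pairwise independence are given in \cite{GW24}.

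\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} contains the algorithm and both theorems, and reduces the upper bounds to a structural property, which Section~\ref{sec:local} verifies. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists some remaining questions.

\section{Notation and Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$, and $\one(\cdot)$ for an indicator. Hidden constants are absolute, except that a subscript $\lambda$ allows dependence on $\lambda$. Throughout, $k=d-1$.

\subsection{Probability}

An \emph{instance} $\F$ is the joint distribution of nonnegative values $(v_1,\dots,v_n)$. Let $S_j(x)=\Pr[v_j\ge x]$ and $\mu(x)=\sum_jS_j(x)$. For $i\in\{1,2\}$, let $q_i(x)$ be the probability that the $i$-th highest value is at least $x$. If $n=1$, the second-highest value is zero. All these functions are non-increasing and left-continuous.

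For $d\in[n]$, the instance is \emph{$d$-dependent} if there is a graph on $[n]$ of maximum degree at most $d-1$ in which any two distinct non-adjacent bidders have independent values.

Put $\psi_0(s)=-\ln s$, and $\psi_\lambda(s)=(s^{-\lambda}-1)/\lambda$ for $\lambda\in(0,1]$, with $\psi_\lambda(0)=\infty$. A distribution with tail $S$ is \emph{$\lambda$-regular} if $\psi_\lambda(S(x))$ is convex on $\{x\ge0:S(x)>0\}$. The case $\lambda=1$ is \emph{regularity}, which for a smooth distribution says that the virtual value is non-decreasing. The case $\lambda=0$ is the \emph{continuous MHR} condition. An atom at the top of the support is allowed, and the families grow with $\lambda$. Since $\psi_\lambda(S(0))=0$, convexity gives
\begin{equation}\label{eq:star}
\psi_\lambda(S(y))\ \ge\ \tfrac yx\cdot\psi_\lambda(S(x))\qquad\text{for }0<x\le y .
\end{equation}
Our upper bounds use $\lambda$-regularity only through \eqref{eq:star}. For $\lambda=1$ and $\lambda=0$, this is the quasi-regular and the quasi-MHR condition of \cite{FJ25}.

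As in \cite{JLX23}, we also allow \emph{discrete MHR} distributions. These are supported on $\{\Delta,2\Delta,\dots\}$ for some $\Delta>0$, with $-\ln S(t\Delta)$ convex in the integer $t\ge0$. They satisfy \eqref{eq:star} with $\lambda=0$ at grid points. An instance is called regular, MHR or $\lambda$-regular if all of its marginals are.

\subsection{Anonymous Reserve}

Under a reserve $r\ge0$, the item is sold if the highest value is at least $r$. The price is the larger of $r$ and the second-highest value. The expected revenue is therefore \cite{CGM15}
\[
\ar(r)=r\,q_1(r)+\int_r^\infty q_2(x)\dd x ,
\]
and the benchmark is $\opt=\sup_{r\ge0}\ar(r)$. If $\ar(0)=\infty$, every reserve earns infinite revenue. Otherwise $\opt$ is finite in all our settings, because each $rS_j(r)$ is bounded. So we may assume $0<\opt<\infty$. Note that
\begin{equation}\label{eq:basic}
r\,q_1(r)\le\opt\qquad\text{and}\qquad\int_0^\infty q_2(x)\dd x\le\opt .
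\end{equation}

The supremum defining $\opt$ need not be attained, so we work with the following substitute. A reserve $z\ge0$ is a \emph{record} if $\ar(z)>\ar(x)$ for all $x\in[0,z)$.

\begin{fact}\label{fact:record}
$\opt$ is the supremum of $\ar(z)$ over all records $z$. If $z>0$ is a record, then $0<z\,q_1(z)\le\opt$, and $x\,q_1(x)\le z\,q_1(z)$ for all $x\le z$.
\end{fact}
\begin{proof}
The function $\ar$ is upper semicontinuous. On every interval $[0,r]$ it thus has a smallest maximizer, which is a record. The other claims follow from \eqref{eq:basic} and from
$0<\ar(z)-\ar(x)=z\,q_1(z)-x\,q_1(x)-\int_x^zq_2$ for $x<z$.
\end{proof}

\section{Empirical Algorithm}\label{sec:alg}

Given $\eps$, $\delta$ and the number $m$ of samples, define
\[
\eta=\frac{\eps}{160},\qquad
\tau=\frac{1280\ln(8/\delta)}{\eta^2m},\qquad
w(q)=\eta\,\tau^{1/4}\max\{q,\tau\}^{3/4}.
\]
The function $w$ is our confidence width at quantile $q$. It is $1$-Lipschitz.

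\begin{algorithm}[H]
\caption{Pessimistic Gain Maximization}\label{alg}
\textbf{Input:} $\eps$, $\delta$, and the two highest values in each of $m$ samples from $\F$

\textbf{Output:} a reserve $\widehat r$
\begin{algorithmic}[1]
\State For $i\in\{1,2\}$, let $\widehat q_i(x)$ be the fraction of samples whose $i$-th highest value is at least $x$
\State Let $\underline q_1=\widehat q_1-w(\widehat q_1)$ and $\overline q_2=\widehat q_2+w(\widehat q_2)$
\State \Return a maximizer $\widehat r$ of $\widehat G(r)=r\,\underline q_1(r)-\int_0^r\overline q_2(x)\dd x$ over $r\ge0$
\end{algorithmic}
\end{algorithm}

The score $\widehat G$ is piecewise linear and left-continuous. It jumps only downward, and it decreases beyond the largest observed value. Hence its maximum is attained at zero or at one of the $2m$ observed values, and can be found after one sort.

\begin{theorem}\label{thm:upper}
Let $\eps,\delta\in(0,\frac12]$, and let $\F$ be a $d$-dependent instance. Define $\kappa$ as follows.
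\begin{enumerate}
\item If $\F$ is supported on $[0,1]^n$, then $\kappa=1$.
\item If $\F$ is supported on $[1,H]^n$, then $\kappa=H$.
\item If $\F$ is regular, then $\kappa=\eps^{-1}$ for $d=1$, $\kappa=\eps^{-1}\ln\eps^{-1}$ for $d=2$, and $\kappa=d^{-1}\eps^{-(d-1)}$ for $d\ge3$.
\item If $\F$ is (continuous or discrete) MHR, then $\kappa=\ln(2d)$.
\item If $\F$ is $\lambda$-regular with $0<\lambda<1$, then $\kappa=d^{\lambda/(1-\lambda)}$.
\end{enumerate}
Suppose $m\ge C\kappa\,\eps^{-2}\ln\delta^{-1}$. With probability at least $1-\delta$, Algorithm~\ref{alg} achieves $\ar(\widehat r)\ge\opt-\eps$ in Part~1, and $\ar(\widehat r)\ge(1-\eps)\opt$ in Parts~2--5. The constant $C$ is absolute in Parts~1--4 and depends only on $\lambda$ in Part~5.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le10^{-3}$, $0<\delta\le\frac18$, $H\ge2$ and $n\ge\max\{d,2\}$. In each part of Theorem~\ref{thm:upper}, an algorithm that meets the stated guarantee on all $d$-dependent $n$-bidder instances needs $\Omega(\kappa\,\eps^{-2}\ln\delta^{-1})$ samples, with $\Omega_\lambda$ in Part~5. This holds for randomized algorithms that see all $n$ values of each sample. In Parts~3--5 it holds even for atomless marginals.
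\end{theorem}

\paragraph{Analysis via the Gain.}
We begin with the concentration of the empirical tails. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, we have $|\widehat q_i(x)-q_i(x)|\le\frac12w(q_i(x))$ for both $i\in\{1,2\}$ and all $x\ge0$.
\end{lemma}

On this event the algorithm competes with all reserves at once, at a cost that grows with the reserve. No assumption on the marginals or on the correlation is involved.

\begin{lemma}\label{lem:oracle}
On the event of Lemma~\ref{lem:conc}, every $r\ge0$ satisfies
\[
\ar(\widehat r)\ \ge\ \ar(r)-\tfrac{\eps}{40}\big(\tau r+(\tau r)^{1/4}\,\opt^{3/4}\big).
\]
\end{lemma}
\begin{proof}
Since $w$ is $1$-Lipschitz, $\frac12w(q_i)\le w(\widehat q_i)\le\frac32w(q_i)$. Consequently,
\[
q_1-2w(q_1)\le\underline q_1\le q_1\qquad\text{and}\qquad q_2\le\overline q_2\le q_2+2w(q_2).
\]
Let $G(r)=\ar(r)-\ar(0)=r\,q_1(r)-\int_0^rq_2$ be the gain. Then $\widehat G\le G$, and
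\begin{align*}
G(r)-\widehat G(r)
&\le\textstyle 2r\,w(q_1(r))+2\int_0^rw(q_2(x))\dd x\\
&\le\textstyle 4\eta\tau r+2\eta\tau^{1/4}\big(r\,q_1(r)^{3/4}+\int_0^rq_2(x)^{3/4}\dd x\big)\\
&\le 4\eta\big(\tau r+(\tau r)^{1/4}\opt^{3/4}\big).&&\why{H\"older and \eqref{eq:basic}}
\end{align*}
The lemma follows from $G(\widehat r)\ge\widehat G(\widehat r)\ge\widehat G(r)$.
\end{proof}

For a fixed $\eps$, call an instance \emph{$K$-localized} if for every record $z$ there is a random reserve $\xi\in[0,K\cdot\opt]$ with
\begin{equation}\label{eq:local}
\frac{\ar(z)-\E[\ar(\xi)]}{\opt}+\frac{\eps}{20}\,\E\Big[\Big(\frac{\xi}{K\cdot\opt}\Big)^{1/4}\Big]\ \le\ \eps .
\end{equation}
In particular, \eqref{eq:local} holds whenever its first term is at most $\eps/2$. The record $z=0$ is always handled by $\xi=0$. The property is invariant under scaling all values.

\begin{corollary}\label{cor}
For a $K$-localized instance, $m=O(K\eps^{-2}\ln\delta^{-1})$ samples ensure $\ar(\widehat r)\ge(1-\eps)\opt$ with probability at least $1-\delta$.
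\end{corollary}
\begin{proof}
Take $m$ large enough that $\tau\le1/K$. For $r\le K\cdot\opt$, the error term in Lemma~\ref{lem:oracle} is then at most $\frac\eps{20}\big(r/(K\cdot\opt)\big)^{1/4}\opt$. Averaging over $r=\xi$ gives $\ar(\widehat r)\ge\ar(z)-\eps\cdot\opt$ for every record $z$. Now apply Fact~\ref{fact:record}.
\end{proof}

\section{Reserve Localization}\label{sec:local}

This section proves Theorem~\ref{thm:upper}, one setting at a time.

\subsection{Bounded Settings}

For values in $[0,1]$, we have $\opt\le1$, and only reserves $r\le1$ earn revenue. Once $\tau\le1$, Lemma~\ref{lem:oracle} gives $\ar(\widehat r)\ge\opt-\eps/20$. This proves Part~1.

For values in $[1,H]$, we have $\opt\ge1$, and every record is at most $H$. The choice $\xi=z$ shows that the instance is $H$-localized. This proves Part~2.

\subsection{Regular Setting}

\paragraph{Auxiliary Lemmas.}
The upper bounds use $d$-dependence only through the next lemma. For $d=1$ it is the classical second-moment bound, and the proof follows the size-biasing idea behind de Caen's inequality \cite{dC97}. Recall that $k=d-1$.

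\begin{lemma}[Order Statistics]\label{lem:order}
For every $d$-dependent instance and every $x>0$,
\[
q_1(x)+k\,q_2(x)\ \ge\ \frac{d\,\mu(x)}{d+\mu(x)} .
\]
\end{lemma}
\begin{proof}
Let $N$ be the number of bidders with value at least $x$. Let $N_j$ count those among them that are neither $j$ nor adjacent to $j$. Then $\max\{N,d\}\le d+N_j$. Pairwise independence gives $\E[N_j\mid v_j\ge x]\le\mu(x)$. Summing over the bidders with $S_j(x)>0$,
\begin{align*}
q_1(x)+k\,q_2(x)\ \ge\ \E[\min\{N,d\}]
&=\sum_jS_j(x)\,\E\Big[\frac{d}{\max\{N,d\}}\,\Big|\,v_j\ge x\Big]\\
&\ge\sum_jS_j(x)\,\E\Big[\frac{d}{d+N_j}\,\Big|\,v_j\ge x\Big]\ \ge\ \frac{d\,\mu(x)}{d+\mu(x)},
\end{align*}
where the last step is Jensen's inequality.
\end{proof}

For the rest of this subsection, fix a regular $d$-dependent instance and a record $z>0$. Scale the values so that $z\,q_1(z)=d$. Then $\opt\ge d$. For $x\in[0,z]$ define
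\[
I(x)=\int_x^zq_2(t)\dd t,\qquad
\ell(x)=\ar(z)-\ar(x)=d-x\,q_1(x)-I(x)\ \ge0 .
\]

\begin{lemma}\label{lem:ode}
For all $x\in(0,z]$, we have $k(1+x)\,q_2(x)\ge d-(x+d+1)\,q_1(x)$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:star} with $\lambda=1$ implies $xS_j(x)\ge zS_j(z)(1-S_j(x))$. We have $S_j(x)\le q_1(x)$ and $\mu(z)\ge q_1(z)$, so summing over $j$ gives $x\mu(x)\ge d(1-q_1(x))$. The bound in Lemma~\ref{lem:order} increases with $\mu(x)$. Hence
\[
q_1(x)+k\,q_2(x)\ \ge\ \frac{d(1-q_1(x))}{x+1-q_1(x)}\ \ge\ \frac{d(1-q_1(x))}{1+x},
\]
which rearranges to the claim.
\end{proof}

\paragraph{Random Reserve.}
For $d\ge2$, Lemma~\ref{lem:ode} is a differential inequality for $I$. Its integrating factor is
\[
\Phi(x)=\frac{x^{(d+1)/k}}{(1+x)^{d/k}},\qquad\text{with}\qquad
\Phi'(x)=\frac{x+d+1}{k\,x(1+x)}\,\Phi(x).
\]
This function increases from $\Phi(0)=0$. Given $b>0$, let $W$ have distribution function $\Phi(x)/\Phi(b)$ on $[0,b]$, and put $\xi=\min\{W,z\}$.

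\begin{lemma}[Revenue Loss]\label{lem:loss}
For $d\ge2$,
\[
\frac{\E[\ell(\xi)]}{d}\ \le\ \Big(1+\frac2k\Big)\,e^{d/(kb)}\,b^{-1/k}\int_0^b(1+x)^{1/k-2}\dd x .
\]
\end{lemma}
\begin{proof}
Multiply Lemma~\ref{lem:ode} by $\Phi/(k(1+x))$ and substitute $x\,q_1=d-\ell-I$. This gives
\[
\Phi\,q_2\ \ge\ \frac{d\,\Phi}{k(1+x)}-\Phi'\cdot(d-\ell-I).
\]
The function $I$ is Lipschitz, with $I'=-q_2$ almost everywhere. So almost everywhere on $(0,z)$,
\begin{align*}
\ell\,\Phi'+(\Phi I)'
&\le d\Big(\Phi'-\frac{\Phi}{k(1+x)}\Big)
=\frac{d(d+1)}{k}\cdot\frac{\Phi}{x(1+x)}\\
&=d\Big(1+\frac2k\Big)\frac{x^{2/k}}{(1+x)^{2+1/k}}
\ \le\ d\Big(1+\frac2k\Big)(1+x)^{1/k-2}.
\end{align*}
Integrate from $0$ to $\min\{b,z\}$. The term $(\Phi I)'$ contributes a nonnegative amount, because $\Phi(0)=0$ and $I\ge0$. The term $\ell\,\Phi'$ contributes $\Phi(b)\E[\ell(\xi)]$, because $\ell(z)=0$. Finally, $\Phi(b)=b^{1/k}(1+1/b)^{-d/k}\ge b^{1/k}e^{-d/(kb)}$.
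\end{proof}

Together with Corollary~\ref{cor}, the next lemma proves Part~3.

\begin{lemma}
A regular $d$-dependent instance is $(b/d)$-localized, where $b=4/\eps$ for $d=1$, $b=100\,\eps^{-1}\ln\eps^{-1}$ for $d=2$, and $b=e^6\eps^{-k}$ for $d\ge3$.
\end{lemma}
\begin{proof}
Let $K=b/d$, so that $K\cdot\opt\ge b$. The first term of \eqref{eq:local} is at most $\E[\ell(\xi)]/d$.

\smallskip\noindent\textbf{Case $d=1$.}
Lemma~\ref{lem:ode} says $q_1(x)\ge1/(x+2)$, whence $\ell(x)\le2/(x+2)$. So $\xi=\min\{b,z\}$ has $\ell(\xi)\le\eps/2$.

\smallskip\noindent\textbf{Case $d=2$.}
As $\eps\le\frac12$, we have $b\ge100$ and $1+b\le128\,\eps^{-2}\le\eps^{-9}$. By Lemma~\ref{lem:loss},
\[
\E[\ell(\xi)]/d\le3e^{2/b}\ln(1+b)/b\le0.36\,\eps .
\]

\noindent\textbf{Case $d\ge3$.}
Here $k\ge2$ and $b\ge e^62^k\ge k^5\ge d$. By Lemma~\ref{lem:loss},
\[
\frac{\E[\ell(\xi)]}{d}\le\frac{1+2/k}{1-1/k}\,e^{1/k}b^{-1/k}\le e^{5/k}b^{-1/k}=\eps\,e^{-1/k}\le\eps\Big(1-\frac1{2k}\Big).
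\]
For $x\in[k,b]$ we have $x+d+1\le2(1+x)$, so the density of $W$ is at most $2/(kx)$. Therefore
\[
\E\big[(\xi/b)^{1/4}\big]\le\Big(\frac kb\Big)^{1/4}+\frac2k\int_0^b\Big(\frac xb\Big)^{1/4}\frac{\mathrm dx}{x}\le\frac1k+\frac8k .
\]
The left side of \eqref{eq:local} is thus at most $\eps(1-\frac1{2k})+\frac{9\eps}{20k}\le\eps$.
\end{proof}

\subsection{MHR and \texorpdfstring{$\lambda$}{lambda}-Regular Settings}

With lighter tails, every record is already small, and we may take $\xi=z$. Parts~4 and~5 follow from Corollary~\ref{cor} and the next lemma.

\begin{lemma}
Let $z>0$ be a record of a $d$-dependent instance.
\begin{enumerate}
\item If the instance is MHR, then $z\le6\log_2(12d)\cdot\opt$.
\item If it is $\lambda$-regular with $0<\lambda<1$, then $z\le a_\lambda^{-1/(1-\lambda)}d^{\lambda/(1-\lambda)}\cdot\opt$, where $a_\lambda=(1-2^{-\lambda})/2$.
\end{enumerate}
\end{lemma}
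\begin{proof}
Scale so that $z\,q_1(z)=1\le\opt$. Both bounds are trivial if $z\le3$, so let $z>3$. Fact~\ref{fact:record} gives $q_1(2)\le\frac12$, and hence $s_j:=S_j(2)\le\frac12$. At $x=2$, the left side of Lemma~\ref{lem:order} is at most $d/2$. It follows that $\sum_js_j=\mu(2)\le d$.

\smallskip\noindent\textbf{Item 1.}
We claim that $S_j(z)\le s_j^{z/3}$. For a continuous marginal this is immediate from \eqref{eq:star}. For a discrete marginal with step $\Delta$, we have $q_1(\min\{\Delta,z\})=1$, so Fact~\ref{fact:record} forces $\Delta\le1$. Pick a grid point $u\in[2,3]$, and round $z$ up to a grid point $z'$. Then $S_j(z)=S_j(z')\le S_j(u)^{z'/u}\le s_j^{z/3}$, as claimed. Now
\[
1/z=q_1(z)\le\textstyle\sum_js_j^{z/3}\le d\cdot2^{1-z/3}.
\]
Since $z\le6\cdot2^{z/6}$, this yields $2^{z/6}\le12d$.

\smallskip\noindent\textbf{Item 2.}
If $s_j>0$, then \eqref{eq:star} gives $S_j(z)^{-\lambda}\ge\frac z2(s_j^{-\lambda}-1)\ge a_\lambda z\,s_j^{-\lambda}$. So $S_j(z)\le s_j(a_\lambda z)^{-1/\lambda}$ for every $j$. Summing gives $1/z\le d\,(a_\lambda z)^{-1/\lambda}$, which rearranges to the stated bound.
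\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}, so $\eps\le10^{-3}$ and $\delta\le\frac18$. Say that two instances $\F^+$ and $\F^-$ are \emph{separated at $t$} if
\[
\sup_{r\le t}\ar^+(r)<(1-\eps)\opt^+\qquad\text{and}\qquad\sup_{r>t}\ar^-(r)<(1-\eps)\opt^- .
\]

\begin{fact}\label{fact:two}
An algorithm that succeeds with probability $1-\delta$ on each of two separated instances needs $m\ge\ln\delta^{-1}\big/\big(3\,\KL(\F^-\|\F^+)\big)$ samples.
\end{fact}
\begin{proof}
The Bretagnolle--Huber inequality \cite[Lemma~2.6]{T09} states that $P(A)+P'(A^c)\ge\frac12e^{-\KL(P\|P')}$ for all distributions $P,P'$ and events $A$. Apply it to the event that the output exceeds $t$. We get $2\delta\ge\frac12e^{-m\KL(\F^-\|\F^+)}$, and $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$.
\end{proof}

We often bound the divergence by $\KL(P\|P')\le\int(p-p')^2/p'$, where $p,p'$ are the densities \cite[Lemma~2.7]{T09}.

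It suffices to construct instances with at most $n$ bidders. Indeed, adding independent bidders uniform on $[0,\zeta]$ changes every payment by at most $\zeta$. For small $\zeta$ this preserves separation. It also preserves the divergence, $d$-dependence and $\lambda$-regularity.

\subsection{Bounded Settings}

These two bounds are standard (cf.\ \cite{HMR18}). Let one bidder have value $H$ with probability $(1\pm3\eps)/H$, and value $1$ otherwise. Let all other values equal $1$. Every reserve $r\le1$ earns $1$, and the best reserve $r>1$ earns $1\pm3\eps$. The pair is separated at $1$ and has divergence $O(\eps^2/H)$, which proves Part~2. For Part~1, take $H=2$ and halve all values. The additive gaps become $1.5\eps$, and the proof of Fact~\ref{fact:two} applies unchanged.

\subsection{Regular Setting}

For a parameter $b\ge2$, let $c=b/2$ and $\theta=20\eps$. Our marginals have the tails
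\[
S^+(x)=\frac1{1+x},\qquad S^-(x)=\frac1{1+x+\theta(x-c)_+}.
\]
Both are atomless, and both are regular because $1/S^\pm$ is convex. Their densities $f^\pm$ agree below $c$. Above $c$, the ratio $f^-/f^+$ lies in $[\frac1{1+\theta},1+\theta]$. Thus
\begin{equation}\label{eq:tilt}
|f^--f^+|\le\theta f^+,\qquad\text{and}\qquad xS^-(x)\le\frac1{1+\theta/2}\le1-9\eps\quad\text{for }x\ge b .
\end{equation}

For $d=1$ this gives the known single-buyer bound \cite{HMR18}. Take one bidder and $1+b=1/(2\eps)$. Under $S^+$, the optimum is $1$ and reserves $r\le b$ earn at most $1-2\eps$. Under $S^-$, the reserve $c$ earns at least $1-4\eps$. By \eqref{eq:tilt}, the pair is separated at $b$ and has divergence at most $\theta^2S^+(c)=O(\eps^3)$. From now on, $d\ge2$.

\paragraph{A Flat Revenue Curve.}
Suppose that a uniformly random one of $d$ bidders receives a value $X$, and that the other $k$ all receive a value $Y\le X$. Each marginal then has tail $(q_1+kq_2)/d$. With marginal $S^+$, the following choice of $q_2$ makes all reserves equally good:
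\[
Q(x)=\frac dk\int_0^1\frac{s^{1/k}}{(1+sx)^2}\dd s=\frac dk\,x^{-d/k}\int_0^x\frac{t^{1/k}}{(1+t)^2}\dd t .
\]

\begin{lemma}\label{lem:Q}
The function $Q$ has the following properties.
\begin{enumerate}
\item Both $Q$ and $dS^+-kQ$ decrease from $1$ to $0$, and $Q\le S^+$.
\item $x^2Q(x)$ is increasing, and $-Q'(x)\le2Q(x)/x$.
\item $x\big(dS^+(x)-kQ(x)\big)+\int_x^\infty Q(t)\dd t=d$ for all $x\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $S^+(x)=\int_0^1(1+sx)^{-2}\dd s$, we have $dS^+-kQ=d\int_0^1(1-s^{1/k})(1+sx)^{-2}\dd s$. This gives the monotonicity and the limits in Item~1. The weight $\frac dks^{1/k}$ increases in $s$ and has integral $1$, while $(1+sx)^{-2}$ decreases in $s$. Chebyshev's integral inequality gives $Q\le S^+$.

By the second formula for $Q$, the function $x^{d/k}Q(x)$ is increasing, and
\[
k\,xQ'(x)+d\,Q(x)=d\,(1+x)^{-2}.
\]
Item~2 follows because $d/k\le2$. The same equation shows that the left side of Item~3 has derivative zero. Its value at $x=0$ is $\int_0^\infty Q=\frac dk\int_0^1s^{1/k-1}\dd s=d$.
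\end{proof}

\paragraph{Truncation Scheme.}
We will cut $Q$ off beyond $b$. As Lemma~\ref{lem:pair} shows, this costs every reserve $r\le b$ the same fraction of the revenue $d$, namely
\[
\gamma(b)=\frac1{1+b}+\frac{k-1/2}{d}\,bQ(b)
=\frac1{1+b}+\Big(1-\frac1{2k}\Big)\int_0^b\frac{(t/b)^{1/k}}{(1+t)^2}\dd t .
\]
This function is continuous with $\gamma(0)=1$. It tends to $0$, because $Q$ is decreasing and integrable. We can therefore fix $b$ with $\gamma(b)=(1+\frac1k)\eps\le2\eps$.

\begin{lemma}\label{lem:b}
We have $b\ge499$, $bQ(b)\le8\eps$ and $1+b\ge\eps^{-k}/(2e)$. If $d=2$, then also $b\ge\frac1{4\eps}\ln\frac1{2\eps}$.
\end{lemma}
\begin{proof}
Both summands of $\gamma(b)$ are at most $2\eps$. Hence $1+b\ge\frac1{2\eps}\ge500$, and $bQ(b)\le8\eps$ since $d/(k-\frac12)\le4$. Let $V$ have tail $S^+$. Then $\E[\ln\min\{V/b,1\}]=-\int_0^b\frac{1-S^+(t)}t\dd t=-\ln(1+b)$. By Jensen's inequality,
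\[
\Big(1+\frac1k\Big)\eps\ \ge\ \Big(1-\frac1{2k}\Big)\E\big[\min\{V/b,1\}^{1/k}\big]\ \ge\ \Big(1-\frac1{2k}\Big)(1+b)^{-1/k}.
\]
The third bound follows, as $(1+\frac1k)^k\le e$ and $(1-\frac1{2k})^k\ge\frac12$. For $k=1$, direct integration gives $2\eps=\frac1{2(1+b)}+\frac{\ln(1+b)}{2b}$. Thus $b\ge\frac1{4\eps}\ln(1+b)\ge\frac1{4\eps}\ln\frac1{2\eps}$.
\end{proof}

Fact~\ref{fact:two} and the next lemma give $m=\Omega(b\,d^{-1}\eps^{-2}\ln\delta^{-1})$. By Lemma~\ref{lem:b}, this proves Part~3.

\begin{lemma}\label{lem:pair}
There are $d$-bidder instances $\F^\pm$, with all marginal tails equal to $S^\pm$, that are separated at $b$ and satisfy $\KL(\F^-\|\F^+)=O(d\eps^2/b)$.
\end{lemma}
\begin{proof}
Define
\[
q_2(x)=\begin{cases}Q(x)&\text{if }x\le b,\\ Q(b)\,(2-x/b)_+&\text{if }x>b,\end{cases}
\qquad\qquad q_1^\pm=dS^\pm-k\,q_2 ,
\]
and let $g=-q_2'$. On $(c,b)$, Item~2 of Lemma~\ref{lem:Q} gives $g(x)\le2b^2Q(b)/x^3\le4bQ(b)/x^2$. On $(b,2b)$ we have $g(x)=Q(b)/b\le4bQ(b)/x^2$ as well, and $g$ vanishes beyond $2b$. Since $c\ge1$,
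\begin{equation}\label{eq:g}
g(x)\le32\eps/x^2\le128\,\eps f^+(x)\le\tfrac14f^+(x)\qquad\text{for almost all }x>c .
\end{equation}
By \eqref{eq:g} and Item~1 of Lemma~\ref{lem:Q}, both $q_1^+$ and $q_2$ are continuous tail functions, and $q_2\le S^+$. The last inequality means $q_1^+\ge q_2$.

\smallskip\noindent\textbf{Construction.}
Couple two random variables $X_0\ge Y$ with tails $q_1^+$ and $q_2$ through a common quantile. On $(c,\infty)$ put $h^\pm=d\,(f^\pm-g)$, which is positive by \eqref{eq:tilt} and \eqref{eq:g}. The event $B=\{Y\le c<X_0\}$ satisfies
\[
\Pr[B]=q_1^+(c)-q_2(c)=d\big(S^\pm(c)-q_2(c)\big)=\int_c^\infty h^\pm(x)\dd x .
\]
Set $X=X_0$ if $X_0\le c$, and $X=Y$ if $Y>c$. On the remaining event $B$, draw $X$ afresh from the density $h^\pm/\Pr[B]$. In all cases $X\ge Y$. Below $c$, the variable $X$ is distributed as $X_0$. Above $c$, it has density $g+h^\pm=df^\pm-kg$. So $X$ has tail $q_1^\pm$.

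Give the value $X$ to a uniformly random bidder, and the value $Y$ to the other $k$. This defines $\F^\pm$. Its two highest values have tails $q_1^\pm$ and $q_2$, and each marginal has tail $(q_1^\pm+kq_2)/d=S^\pm$.

\smallskip\noindent\textbf{Divergence.}
The two constructions differ only in the fresh draw on $B$. By the chain rule and the data processing inequality, followed by \eqref{eq:tilt} and \eqref{eq:g},
\[
\KL(\F^-\|\F^+)\le\int_c^\infty\frac{(h^--h^+)^2}{h^+}\le\frac43\,d\,\theta^2S^+(c)=O(d\eps^2/b).
\]

\noindent\textbf{Separation.}
For $r\le b$, apply Item~3 of Lemma~\ref{lem:Q} first at $r$ and then at $b$:
\[
\ar^+(r)=d-\int_b^\infty Q(t)\dd t+\frac{bQ(b)}2=d-\frac d{1+b}-\Big(k-\frac12\Big)bQ(b)=d\,(1-\gamma(b)).
\]
For $r\ge2b$ we have $\ar^+(r)=dr/(1+r)$, so $\opt^+\ge d$. As $\gamma(b)>\eps$, the first separation inequality holds. Next, $\opt^-\ge\ar^-(0)=\ar^+(0)\ge d(1-2\eps)$. For $r>b$, inequality \eqref{eq:tilt} and Lemma~\ref{lem:b} give
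\[
\ar^-(r)\le d\,rS^-(r)+\tfrac12bQ(b)\le d(1-9\eps)+4\eps\le d(1-7\eps).
\]
This is smaller than $(1-\eps)\opt^-$, which proves the second separation inequality.
\end{proof}

\subsection{MHR and \texorpdfstring{$\lambda$}{lambda}-Regular Settings}

Fix $\lambda\in[0,1)$. The first lemma below proves Parts~4 and~5 when $d$ is smaller than a constant $d_\lambda$, since MHR distributions are $\lambda$-regular. The second lemma covers all larger $d$.

\begin{lemma}[Independent Bidders]
There is a separated pair of instances, each with two independent atomless MHR bidders, whose divergence is $O(\eps^2)$.
\end{lemma}
\begin{proof}
Let $v_1$ be exponential with mean $t^\pm=e(1\pm4\eps)$, and let $v_2$ be uniform on $[1-\eps,1]$. Under a reserve $r\le1$ no payment exceeds $1$, and the reserve $1-\eps$ earns at least $1-\eps$. A reserve $r>1$ earns $re^{-r/t^\pm}$, whose maximum is $1\pm4\eps$. Since $1<(1-\eps)(1+4\eps)$ and $1-4\eps<(1-\eps)^2$, the pair is separated at $1$. The divergence is $t^-/t^+-1-\ln(t^-/t^+)=O(\eps^2)$.
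\end{proof}

\begin{lemma}[Correlated Bidders]
There is a constant $d_\lambda$ such that, for every $d\ge d_\lambda$, there is a separated pair of $d$-bidder instances with the same atomless $\lambda$-regular marginals. Its divergence is $O(\eps^2/\ln d)$ if $\lambda=0$, and $O_\lambda(\eps^2d^{-\lambda/(1-\lambda)})$ if $\lambda>0$.
\end{lemma}
\begin{proof}
Let $V$ have the tail $S$ given by $\psi_\lambda(S(x))=x/(1-\lambda)$. This distribution is $\lambda$-regular with mean $1$, and $xS(x)$ decreases to $0$ on $[1,\infty)$. For large $d$, define $c\ge2$ by $d\,cS(c)=2$, and put $p=dS(c)=2/c$. If $\lambda=0$, then $c\ge\ln d$. If $\lambda>0$, then $S(c)\ge(c/(1-\lambda))^{-1/\lambda}$, which gives $c=\Omega_\lambda(d^{\lambda/(1-\lambda)})$. It therefore suffices to achieve divergence $O(\eps^2/c)$. Below, $o(1)$ refers to $d\to\infty$ and does not depend on $\eps$.

\smallskip\noindent\textbf{Construction.}
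In the instance $\F_0$, all bidders share the value $V$. In the instance $\F_1$, all bidders first receive a common value $Y$, distributed as $V$ given $V\le c$. Then, independently with probability $p$, the value of one uniformly random bidder is replaced by a draw of $V$ given $V>c$. Each bidder is replaced with probability $S(c)$. So both instances have marginal tails $S$, and so does every mixture $\F_\rho=(1-\rho)\F_0+\rho\F_1$.

\smallskip\noindent\textbf{Revenue.}
We have $\ar_0(r)=T(r):=\E[V\one(V\ge r)]$, and
\[
\ar_1(r)=\frac{T(r)-T(c)}{1-S(c)}+p\,r\Pr[Y<r]\quad(r\le c),\qquad\ar_1(r)=d\,rS(r)\quad(r>c).
\]
Let $\phi(r)=d\,rS(\max\{r,c\})$. The quantities $T(c)$, $S(c)$ and $p$ are $o(1)$, and $r\Pr[Y\ge r]\le\E[Y]\le1$. Hence, uniformly in $r\ge0$ and $\rho\in[0,1]$,
\[
\ar_\rho(r)=T(r)+\rho\,\phi(r)+o(1).
\]
Here $T$ decreases from $T(0)=1$, and $T(\sqrt c)=o(1)$. The function $\phi$ is $o(1)$ on $[0,\sqrt c]$, is at most $\frac12$ on $[0,c/4]$, and has maximum $\phi(c)=2$. Define $L(\rho)=\sup_{r\le c/4}\ar_\rho(r)$ and $U(\rho)=\sup_{r>c/4}\ar_\rho(r)$. For large $d$ and all $\rho\in[0,1]$, we obtain
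\[
|L(\rho)-1|\le0.01,\qquad|U(\rho)-2\rho|\le0.01,\qquad\sup_{r\le c/4}|\ar_1(r)-\ar_0(r)|\le0.51 .
\]

\noindent\textbf{Separation.}
Each $\ar_\rho(r)$ is affine in $\rho$. So $L$ is $0.51$-Lipschitz, and $U$ is convex. On $[0.4,0.6]$, every chord of $U$ has slope at least $(U(0.4)-U(0))/0.4\ge1.95$. On this interval $U-L$ is therefore continuous and grows at rate at least $1$. It is negative at $0.45$ and positive at $0.55$, so it vanishes at some $\rho_0$ in between.

Let $\rho^\pm=\rho_0\pm2\eps$ and $\F^\pm=\F_{\rho^\pm}$. Then $(U-L)(\rho^+)\ge2\eps$ and $(U-L)(\rho^-)\le-2\eps$, while $\opt^\pm\le1.21$. The pair is thus separated at $c/4$.

\smallskip\noindent\textbf{Divergence.}
Let $f_\rho$ be the density of $\F_\rho$ with respect to $\F_0+\F_1$. As measures, both $\F_0$ and $\F_1$ are at least $(1-p)$ times the law of $(Y,\dots,Y)$. Hence $\int|f_1-f_0|\le2p$. Also $f_{\rho^+}\ge0.4\,|f_1-f_0|$. It follows that
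\[
\KL(\F^-\|\F^+)\le(4\eps)^2\int\frac{(f_1-f_0)^2}{f_{\rho^+}}\le80\,\eps^2p=\frac{160\,\eps^2}c .\qedhere
\]
\end{proof}

\section{Conclusion and Further Discussion}\label{sec:conc}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the order of the sample complexity of {\arm} jointly in $\eps$, $\delta$, $n$ and $d$, for every family considered in \cite{JLX23}. In the MHR and $\lambda$-regular settings, the hard instances for large $d$ share their marginals. The growth in $d$ there is caused by the unknown correlation alone, and knowing the marginals would not remove it.

Three questions remain. The width function in Algorithm~\ref{alg} uses $\eps$, whereas the algorithm of \cite{JLX23} does not; we do not know whether one rule that is not told $\eps$ attains all of our bounds. We have not determined how the constant in Part~5 depends on $\lambda$. Finally, our hard instances for regular bidders are tailored to make the revenue curve flat, and it would be useful to know whether natural forms of correlation, such as affiliation, avoid the exponential growth in $d$.

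\begin{thebibliography}{JTWZ26}

\bibitem[BM23]{BM23}
D.~Bartl and S.~Mendelson. On a variance dependent Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2308.04757, 2023.

\bibitem[BV23]{BV23}
M.~Blanchard and V.~Vor\'a\v{c}ek. Tight bounds for local Glivenko--Cantelli. arXiv:2308.01896, 2023.

\bibitem[CGM15]{CGM15}
N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour. Regret minimization for reserve prices in second-price auctions. \emph{IEEE Trans. Inf. Theory}, 61(1):549--564, 2015.

\bibitem[Che19]{C19}
E.~W. Che. Distributionally robust optimal auction design under mean constraints. arXiv:1911.07103, 2019.

\bibitem[CJLZ26]{CJLZ26}
H.~Chen, Y.~Jin, P.~Lu, and C.~Zhang. The query complexity of uniform pricing. In \emph{WWW}, 2026. Full version: arXiv:2507.12733.

\bibitem[CR14]{CR14}
R.~Cole and T.~Roughgarden. The sample complexity of revenue maximization. In \emph{STOC}, pages 243--252, 2014.

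\bibitem[dC97]{dC97}
D.~de Caen. A lower bound on the probability of a union. \emph{Discrete Math.}, 169:217--220, 1997.

\bibitem[DRY15]{DRY15}
P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan. Revenue maximization with a single sample. \emph{Games Econ. Behav.}, 91:318--333, 2015.

\bibitem[FJ25]{FJ25}
Y.~Feng and Y.~Jin. Beyond regularity: Simple versus optimal mechanisms, revisited. arXiv:2411.03583.

\bibitem[GHZ19]{GHZ19}
C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. In \emph{STOC}, pages 662--673, 2019.

\bibitem[GW24]{GW24}
N.~Gravin and Z.~Wang. On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547, 2024.

\bibitem[HL22]{HL22}
W.~He and J.~Li. Correlation-robust auction design. \emph{J. Econ. Theory}, 200, 2022.

\bibitem[HMR18]{HMR18}
Z.~Huang, Y.~Mansour, and T.~Roughgarden. Making the most of your samples. \emph{SIAM J. Comput.}, 47(3):651--674, 2018.

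\bibitem[JLX23]{JLX23}
Y.~Jin, P.~Lu, and T.~Xiao. Learning reserve prices in second-price auctions. In \emph{ITCS}, 2023. arXiv:1912.10069.

\bibitem[JTWZ26]{JTWZ26}
Y.~Jin, W.~Tang, Y.~Wang, and M.~Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.

\bibitem[Mas90]{M90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18(3):1269--1283, 1990.

\bibitem[MXZ26]{MXZ26}
L.~Marla, Y.~Xu, and B.~Zhou. Offline learning of reserve prices from censored bids. arXiv:2611.06067, 2026.

\bibitem[Mye81]{M81}
R.~B. Myerson. Optimal auction design. \emph{Math. Oper. Res.}, 6(1):58--73, 1981.

\bibitem[Tsy09]{T09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zha21]{Z21}
W.~Zhang. Correlation-robust optimal auctions. arXiv:2105.04697, 2021.

\end{thebibliography}

\appendix
\section{Missing Proof in Section~\ref{sec:alg}}\label{app}

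Let $\Gamma$ be the empirical distribution function of $m$ independent uniform random variables on $(0,1)$. We use the following standard maximal inequality.

\begin{fact}\label{fact:max}
For all $p,s>0$,
\[
\Pr\Big[\sup_{0\le t\le\min\{p,1\}}|\Gamma(t)-t|>s\Big]\le2\exp\Big(-\frac{ms^2}{4p+s}\Big).
\]
\end{fact}
\begin{proof}
For $p>\frac12$, this follows from the DKW inequality $\Pr[\sup_t|\Gamma(t)-t|>s]\le2e^{-2ms^2}$ \cite{M90}. Let $p\le\frac12$. The process $M_t=(\Gamma(t)-t)/(1-t)$ is a martingale on $[0,p]$, and $|\Gamma(t)-t|\le|M_t|$. By Doob's inequality,
\[
\Pr\Big[\sup_{t\le p}\pm M_t>s\Big]\le\inf_{a>0}e^{-as}\E\big[e^{\pm aM_p}\big].
\]
The variable $M_p$ is an average of $m$ independent centered variables. Each has absolute value at most $1$ and variance $p/(1-p)\le2p$. Bernstein's bound on the moment generating function shows that the infimum is at most $\exp\big(-ms^2/(4p+\frac23s)\big)$.
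\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $i\in\{1,2\}$. The $i$-th highest value can be generated as $\sup\{x:q_i(x)\ge u\}$ for a uniform $u\in(0,1)$. By left-continuity, this value is at least $x$ exactly when $u\le q_i(x)$. So the process $\widehat q_i(\cdot)$ has the same law as $\Gamma(q_i(\cdot))$. It suffices to prove that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:unif}
|\Gamma(t)-t|\le\tfrac12w(t)\qquad\text{for all }t\in[0,1].
\end{equation}
For each integer $h\ge0$, let $p_h=16^h\tau$ and $s_h=8^h\eta\tau/16\le p_h$. By Fact~\ref{fact:max}, the probability that $|\Gamma(t)-t|>s_h$ for some $t\le\min\{p_h,1\}$ is at most
\[
2\exp\Big(-\frac{ms_h^2}{5p_h}\Big)=2\exp\Big(-\frac{4^hm\eta^2\tau}{1280}\Big)=2(\delta/8)^{4^h}.
\]
These probabilities sum to at most $2\delta/7$. Suppose that none of these events occurs. If $t\le p_0$, then $|\Gamma(t)-t|\le s_0\le\frac12w(t)$. If $p_{h-1}<t\le p_h$ with $h\ge1$, then $w(t)\ge8^{h-1}\eta\tau=2s_h$, and again $|\Gamma(t)-t|\le\frac12w(t)$. This proves \eqref{eq:unif}, and a union bound over $i$ finishes the proof.
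\end{proof}

\end{document}
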